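# Automating Linear Lazy Lexicographic Ranking Supermartingales Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Lazy lexicographic ranking supermartingales* (LLexRSMs) certify almost-sure termination of probabilistic programs while taking negative values. Their non-probabilistic counterpart can be synthesized in polynomial time in the linear case. We show that, unless P = NP, no sound polynomial-time prover accepts every linear program that has a linear LLexRSM, whatever certificates the prover uses. In fact, it is NP-hard to distinguish such programs from programs that diverge with probability at least 1/2 on some input. This holds with six variables, fair coins and no nondeterminism.

We then classify the synthesis problems, for rational polyhedral guards and invariants and bounded-support sampling. Existence of a linear LLexRSM is ∃ℝ-complete. For the subclass synthesized by Takisaka, Zhang, Wang and Liu it is NP-complete, and their polynomial-time algorithm is incomplete, which answers their open question. Nevertheless, we give a sound polynomial-time prover that accepts the whole subclass on programs without probabilistic branching.

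## 1 Introduction

**Background 1: Lexicographic certificates and linear programming.** A *lexicographic ranking function* (LexRF) maps program states to vectors that decrease lexicographically. The most permissive standard variant requires non-negativity only in the component that decreases [BMS05]. Given an invariant, linear LexRFs of this kind can be found in polynomial time over the rationals [BG15].

*Lexicographic ranking supermartingales* (LexRSMs) decrease in expectation, and certify *almost-sure termination* (AST) of probabilistic programs. The first sound variants need stronger non-negativity conditions. They too have complete polynomial-time synthesis algorithms in the linear, bounded-support case [ACN18, CGN+21].

**Background 2: Lazy lower bounds.** Takisaka, Zhang, Wang and Liu [TZWL24] found a sound probabilistic version of the permissive variant, the *lazy LexRSM* (LLexRSM). Roughly, a component may become negative provided that it then stays negative. Their algorithms search a subclass, defined by the *multiple-choice leftward condition* (MCLC). One algorithm, EMC, is complete for this subclass and takes exponential time. Another, SMC, takes polynomial time. They suspected that SMC is complete as well, and left this open.

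**Problem: Can the full strength of laziness be automated?** A user wants a proof of termination and does not care about its form. So we allow an algorithm to do anything sound, such as transforming the program, inferring new invariants or using non-linear certificates.

> *KEY PROBLEM: Is there a sound polynomial-time prover that establishes AST of every linear program that has a linear LLexRSM?*

Hardness of finding the certificate would not settle this problem. A class of certificates can be NP-hard to recognize and still be subsumed by an efficient prover. We will see that this happens for MCLC on programs without probabilistic branching.

**Contributions.** Programs are linear, with rational data, polyhedral guards and invariants, and bounded-support sampling (§3).

- First, we answer the key problem negatively, unless P = NP. It is NP-hard to distinguish programs that have a linear LLexRSM from programs that are not AST (Thm. 4.1). The programs have six variables, use only fair coins and have no nondeterminism. The construction gives a similar result for safety of deterministic four-variable programs, certified by one linear inequality per location (Cor. 4.6).

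- Second, we determine the complexity of the synthesis problems. Existence of a linear LLexRSM is ∃ℝ-complete (Thm. 5.1), and existence of a linear MCLC certificate is NP-complete (Thm. 5.2). SMC is incomplete, unconditionally (Thm. 5.3).

- Third, we give a sound polynomial-time prover that accepts everything SMC accepts. On programs without probabilistic branching, it also accepts everything EMC accepts (Thm. 6.2). With branching, the MCLC class is contained in a sound rule that lies in coNP (Thm. 6.3). Hence our first result does not extend to MCLC unless NP = coNP.

| Linear certificates | Deciding existence | Soundly accepting the whole class |
|---|---|---|
| those of [ACN18, CGN+21] | in P (known) | possible in P (known) |
| MCLC, no probabilistic branching | NP-complete | possible in P |
| MCLC | NP-complete | possible in coNP |
| lazy | ∃ℝ-complete | always NP-hard |

## 2 Key Observations with Examples

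This section is informal. Our reduction builds a program that sweeps a point $r=u/v$ across an interval whose integer points encode truth assignments. The point can pass an integer only if that assignment violates a clause. After each complete sweep the program starts again. The difficulty is to turn a satisfying assignment $\theta$ into a *linear* certificate, when the program does not know $\theta$.

**A move that respects every other barrier.** For an integer $a$ and a small $\delta>0$, consider
$$u'=u+\delta v(\tfrac12-a^2),\qquad v'=v+\delta(u-2av).$$
This moves $r$ to the right when $|r-a|\le 1/2$. Moreover, for every $\theta$,
$$u'-\theta v'=(1-\delta\theta)(u-\theta v)+\delta v\big(\tfrac12-(\theta-a)^2\big).$$
If $v>0$ and $\theta$ is an integer other than $a$, the last term is negative. So $u-\theta v$ stays negative once it is negative, as laziness requires. It is not yet a supermartingale, because the factor $1-\delta\theta$ increases negative values.

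**Fair coins let the certificate choose a factor.** Fix $\kappa\in(0,1)$ and make a copy $(p,w)=(u,v)/\kappa$. Repeatedly multiply one of the two pairs by $1+\varepsilon$ and the other by $1-\varepsilon$, as a fair coin decides. For a suitable $\varepsilon$, the pairs almost surely meet.

Both $u-\theta v$ and $\kappa(p-\theta w)$ are sign-preserving martingales, and they start at the same value. At the end, the first equals $u-\theta v$ and the second equals $\kappa(u-\theta v)$. The certificate can thus acquire the factor $1$ or $\kappa$, as it prefers, while the program stays the same. One such gamble for each bit of $\theta$ supplies a factor close enough to $1-\delta\theta$.

**One function per transition.** MCLC is hard for a different reason. Several noisy transitions may have to be ranked together by a single function, and choosing this set encodes SAT. If the noise is bounded, each transition may use its own function instead. Some transition takes a positive fraction of the noisy steps, and its drift then outweighs all the noise. This removes the combinatorial choice.

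## 3 Preliminaries

### 3.1 Syntax and Semantics of Probabilistic Programs

We use linear *probabilistic control flow graphs* (pCFGs). A pCFG has a finite set $L$ of locations including $\ell_{\rm in}$ and $\ell_{\rm out}$, a finite set $V$ of real variables, and a finite set $\Delta$ of transitions. A state is a pair in $L\times\mathbb R^V$. A transition has a source location and a guard, which is a polyhedron given by strict or non-strict inequalities. It is of one of four kinds.

- A *deterministic* transition applies an affine map and moves to a fixed location.
- A *branching* transition applies an affine map and draws the next location from a fixed distribution.
- A *sampling* transition draws one variable from a fixed distribution and moves to a fixed location.
- A *nondeterministic* transition picks one variable from a fixed set and moves to a fixed location.

The supports and sets above are finite unions of bounded closed intervals. A sampling distribution is presented by its support and its mean. All numbers are rational and written in binary.

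Every state enables some transition. The only transition from $\ell_{\rm out}$ is a self-loop, and $\Delta^\circ$ denotes the set of all other transitions. An *invariant* assigns a polyhedron to each location, contains all states at $\ell_{\rm in}$, and is closed under transitions. It is part of the input. We write $G(\tau)$ for the set of states in the invariant that enable $\tau$.

A scheduler resolves nondeterminism. The pCFG is *AST* if it reaches $\ell_{\rm out}$ with probability 1, from every state at $\ell_{\rm in}$ and under every scheduler. We identify a *prover* with the set of inputs it accepts. It is *sound* if every pCFG it accepts is AST.

### 3.2 Lazy Lexicographic Ranking Supermartingales

A *linear map* $f$ is a real function on states that is affine at each location. Let $\overline{\mathbb X}_\tau f(s)$ be the expected value of $f$ after taking $\tau$ from $s$, maximized over nondeterministic choices. We say that:

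- $f$ is *non-increasing in expectation* on $\tau$ if $\overline{\mathbb X}_\tau f\le f$ on $G(\tau)$;
- $f$ *ranks* $\tau$ if $f\ge0$ and $\overline{\mathbb X}_\tau f\le f-1$ on $G(\tau)$;
- $f$ is *monotone* on $\tau$ if $f(s')\le f(s)$ for all $s\in G(\tau)$ and all $\tau$-successors $s'$ of $s$.

**Definition 3.1 (LLexRSM and MCLC [TZWL24]).** A *linear LLexRSM* of dimension $m$ consists of linear maps $\eta_1,\dots,\eta_m$ and a level map $\mathsf{Lv}:\Delta^\circ\to\{1,\dots,m\}$. For every $\tau\in\Delta^\circ$ it satisfies:

- **(C1)** $\eta_{\mathsf{Lv}(\tau)}$ ranks $\tau$.
- **(C2)** $\eta_k$ is non-increasing in expectation on $\tau$ for all $k<\mathsf{Lv}(\tau)$.
- **(C3)** Let $k<\mathsf{Lv}(\tau)$, $s\in G(\tau)$ and $\eta_k(s)<0$. Then $\eta_k(s')<0$ for every $\tau$-successor $s'$ of $s$ that enables a transition of level at least $k$.

It is an *MCLC certificate* if, in addition, each $k$ satisfies one of the following:

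- **(M1)** $\eta_k\ge0$ on $G(\tau)$ whenever $\mathsf{Lv}(\tau)>k$.
- **(M2)** $\eta_k$ is monotone on $\tau$ whenever $\mathsf{Lv}(\tau)>k$.

Each of (M1) and (M2) implies (C3) for that $k$. On deterministic and nondeterministic transitions, (C2) implies (C3).

EMC and SMC both return MCLC certificates. In a certificate returned by SMC, every component satisfies (M1) or has exactly one transition at its level. We use nothing else about these algorithms.

In [TZWL24] a transition assigns only one variable. In our constructions only deterministic transitions assign several, and the following lemma removes the difference.

**Lemma 3.2 (single assignments).** *Let $\mathcal C$ have the invariant true. In polynomial time and without new variables, its deterministic transitions can be split into single assignments, giving a pCFG $\mathcal C'$ with the same termination probabilities, such that:*

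1. *A linear LLexRSM for $\mathcal C$ gives one for $\mathcal C'$ with one more dimension. If all components of the former satisfy (M2), so do all components of the latter.*
2. *A linear LLexRSM for $\mathcal C'$ gives one for $\mathcal C$, and likewise for MCLC certificates.*

The proof is in Appendix A.

## 4 Hardness of Automating Lazy LexRSM

**Theorem 4.1 (certificate versus divergence).** *From a 3-CNF formula $\varphi$ one can compute in polynomial time a pCFG $\mathcal C_\varphi$ with the following properties. It has six variables, the invariant true and no nondeterminism, and its only randomness is fair branching.*

1. *If $\varphi$ is satisfiable, then $\mathcal C_\varphi$ has a three-dimensional linear LLexRSM with rational coefficients of polynomial bit size.*
2. *If $\varphi$ is unsatisfiable, then from some initial state $\mathcal C_\varphi$ runs forever with probability at least $1/2$.*

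By Lemma 3.2, the same holds with single assignments and dimension four. A sound prover that accepts all pCFGs with a linear LLexRSM accepts $\mathcal C_\varphi$ exactly when $\varphi$ is satisfiable. This answers the key problem.

**Corollary 4.2 (no efficient prover subsumes LLexRSM).** *Every sound prover that accepts all pCFGs with a linear LLexRSM is NP-hard. It is not in P unless P = NP, and not in coNP unless NP = coNP.*

### 4.1 The Program

Let $\varphi$ have variables $z_0,\dots,z_{n-1}$, where $n\ge1$. Put
$$N=2^n,\quad \delta=\frac1{4N^3},\quad M_i=2^{i+1}-1,\quad \kappa_i=1-2^i\delta,\quad \varepsilon_i=\frac{1-\kappa_i}{1+\kappa_i}\qquad(0\le i<n).$$
Note that $0<\varepsilon_i<1$ and $(1-\varepsilon_i)/(1+\varepsilon_i)=\kappa_i$.

We encode assignments by the Gray code. For an integer $a\in[0,N-1]$, let $a_n=a$, and for $i=n-1,\dots,0$ let
$$(g_i(a),a_i)=\begin{cases}(0,\ a_{i+1})&\text{if }a_{i+1}\le2^i-1,\\ (1,\ M_i-a_{i+1})&\text{otherwise.}\end{cases}$$
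Then $0\le a_i\le2^i-1$. Since $a_0=0$, the bits $g(a)=(g_i(a))_i$ determine $a$. So $g$ is a bijection onto $\{0,1\}^n$.

The variables are $u,v,p,w$, a clock $c$ and a budget $b$. The *initial transition* performs
$$(u,v,c,b):=(-1,\,2,\,b,\,4b)\tag{1}$$
and moves to the location *head*. At head, the *restart* has guard $v>0\wedge u\ge(N-1)v$, performs (1) and returns to head.

Under the guard $u<(N-1)v$, the program instead leaves head and performs a *round*, which consists of the four phases below. Every transition of a round has the additional guard $v>0\wedge c\ge0$ and the additional assignment $c:=c-1$.

**Phase 1 (gambles).** For $i=0,\dots,n-1$, run the following code, where `assume` denotes a guard.

```
(p,w) := (u/κ_i, v/κ_i);
while w > v do
  if prob(1/2)
    then (u,v,p,w) := ((1+ε_i)u, (1+ε_i)v, (1−ε_i)p, (1−ε_i)w)
    else (u,v,p,w) := ((1−ε_i)u, (1−ε_i)v, (1+ε_i)p, (1+ε_i)w)
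  fi
od;
assume p = u and w = v
```

**Phase 2 (finding a violated clause).** Set $p:=0$. For $i=n-1,\dots,0$, add $2^iv$ to $p$ if $u+v/2\ge p+2^iv$.

Next, for each clause $C$ in turn, set $w:=p$ and run $\mathrm{fold}_{n-1},\dots,\mathrm{fold}_0$. Here $\mathrm{fold}_i$ has two branches:

- branch 0 has guard $w\le(2^i-1)v$ and leaves $w$ unchanged;
- branch 1 has guard $w\ge2^iv$ and sets $w:=M_iv-w$.

We read the branch taken in $\mathrm{fold}_i$ as a value for $z_i$. The location records whether these values satisfy $C$. At the first clause that they violate, go to Phase 3 for that clause. If there is none, go to $\ell_{\rm out}$.

**Phase 3 (using the clause $C$).** Set $w:=p$ and run $\mathrm{fold}_{n-1},\dots,\mathrm{fold}_0$ with two changes. A branch of $\mathrm{fold}_i$ is omitted if its value for $z_i$ makes a literal of $C$ true. Branch 1 also performs
$$u:=u-\delta M_i(2w-M_iv),$$
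using the old value of $w$. If primes denote new values, both branches therefore satisfy
$$u-u'=\delta\,(w^2-w'^2)/v.\tag{2}$$

**Phase 4 (moving).** Under the guard $u\ge-v\wedge p\le Nv$, perform
$$(u,v):=\big(u+\delta v/2,\ \ v+\delta(u-2p)\big)$$
and return to head.

All loops over $i$ and $C$ are unrolled. At each location, the guards described so far are disjoint and involve a bounded number of inequalities. We split the remaining states into a bounded number of disjoint polyhedra, each guarding an *exit* to $\ell_{\rm out}$. This completes $\mathcal C_\varphi$, which has polynomial size.

### 4.2 A Satisfying Assignment Gives a Certificate

Let $\theta\in[0,N-1]$ be an integer such that $g(\theta)$ satisfies $\varphi$. Let $\theta_n,\dots,\theta_0$ be its folded values, defined like the $a_i$ above. Write $\theta=\sum_j\beta_j2^j$ in ordinary binary, and put
$$\Lambda_i=\prod_{j<i}\kappa_j^{\beta_j},\qquad \Lambda=\Lambda_n.$$
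The Bonferroni inequalities give
$$1-\delta\theta\le\Lambda\le1-\delta\theta+\tfrac12\delta^2\theta^2.\tag{3}$$

**Lemma 4.3 (the barrier).** *There is a linear map $f$, equal to $u-\theta v$ at head, that is non-increasing in expectation on every transition of a round. Each coin toss multiplies $f$ by a positive number.*

*Proof.* We define $f$ phase by phase.

*Phase 1.* Before gamble $i$, let $f=\Lambda_i(u-\theta v)$. At the loop test and the coin toss of gamble $i$, let
$$f=\begin{cases}\Lambda_{i+1}(u-\theta v)&\text{if }\beta_i=0,\\ \Lambda_{i+1}(p-\theta w)&\text{if }\beta_i=1.\end{cases}$$
The assignment to $(p,w)$ preserves $f$, because $\Lambda_{i+1}=\Lambda_i\kappa_i^{\beta_i}$.

At each target of the coin toss, let $f$ be this expression composed with the pending assignment. That assignment then preserves $f$. The toss multiplies $f$ by $1+\varepsilon_i$ or $1-\varepsilon_i$ with equal probability, so it preserves the expectation. Under the final guard $(p,w)=(u,v)$, both expressions equal $\Lambda_{i+1}(u-\theta v)$.

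*Phase 2.* Let $f=\Lambda(u-\theta v)$ throughout. This phase changes neither $u$ nor $v$.

*Phase 3.* Let $\chi_i=1$ if, for some $j\ge i$, the value $z_j=g_j(\theta)$ makes a literal of $C$ true. Otherwise let $\chi_i=0$. Then $\chi_n=0$ and $\chi_0=1$. Define
$$F_i=u-\theta v+\delta\big(2\theta p-2\theta_iw-(\theta^2-\theta_i^2)v+\chi_iv\big).$$
Let $f=\Lambda F_n$ before the first fold, and $f=\Lambda F_i$ after $\mathrm{fold}_i$. After $w:=p$ we have $F_n=u-\theta v$, so this assignment preserves $f$.

Consider a branch of $\mathrm{fold}_i$, and put $y=w/v$ and $y'=w'/v$. In either branch the guard gives $y'\le2^i-1$. By (2),
$$F_{i+1}(\text{before})-F_i(\text{after})=\delta v\Big[(y-\theta_{i+1})^2-(y'-\theta_i)^2-(\chi_i-\chi_{i+1})\Big].\tag{4}$$

- Suppose the branch is $g_i(\theta)$. Then $y$ and $\theta_{i+1}$ are both reflected or both unchanged, so the two squares are equal. The branch was not omitted, so $\chi_i=\chi_{i+1}$. Thus (4) is zero.
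- Otherwise exactly one of them is reflected. The difference of the squares is then
$$(M_i-y'-\theta_i)^2-(y'-\theta_i)^2=(M_i-2y')(M_i-2\theta_i)\ge1,$$
since $y',\theta_i\le2^i-1$. As $\chi_i-\chi_{i+1}\le1$, (4) is non-negative.

*Phase 4.* Put $X=u-\theta v$ and $E=2\theta p-\theta^2v+v$. Since $\theta_0=0$ and $\chi_0=1$, the value of $f$ before the update is $\Lambda(X+\delta E)$. Its value afterwards is
$$u+\tfrac12\delta v-\theta\big(v+\delta(u-2p)\big)=(1-\delta\theta)X+\delta E-\tfrac12\delta v.$$
The guard gives $X\ge-Nv$ and $E\le(N^2-(N-\theta)^2+1)v\le N^2v$. By (3) and $\Lambda\le1$, the decrease of $f$ is
$$(\Lambda-1+\delta\theta)X-(1-\Lambda)\delta E+\tfrac12\delta v\ \ge\ \delta v\big(\tfrac12-\tfrac12\delta N^3-\delta N^3\big)>0.\qquad\square$$

*Proof of Thm. 4.1(1).* Let $\eta_1$ be 2 at $\ell_{\rm in}$, 0 at $\ell_{\rm out}$ and 1 elsewhere. Let $\eta_2=f$, extended by 0 to $\ell_{\rm in}$ and $\ell_{\rm out}$, and let $\eta_3=c$. Give level 1 to the initial transition and to all transitions into $\ell_{\rm out}$, level 2 to the restart, and level 3 to the rest.

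Clearly $\eta_1$ ranks the transitions of level 1 and is constant on the others, and $\eta_3$ ranks those of level 3. Before a restart, $f\ge(N-1-\theta)v\ge0$. After it, $f=-1-2\theta\le-1$. So $\eta_2$ ranks the restart.

Lemma 4.3 gives (C2) for $\eta_2$. It also gives (C3), since coin tosses preserve the sign of $f$ and all other transitions are deterministic. For $\eta_1$, (C3) is vacuous. All coefficients have $O(n^2)$ bits. $\square$

**Remark 4.4 (fixable LexRSMs).** The other notion of [TZWL24], *$\varepsilon$-fixability*, replaces a component by $-\varepsilon$ wherever it is negative or lies beyond the current level. It asks that the expected-decrease conditions survive this change.

Our certificate is 1-fixable. Among the components up to the current level, only $\eta_2$ can be negative, and then it stays negative. From a non-negative value, a coin toss leads to values at least $-1$, which the replacement does not raise. A deterministic step from a non-negative value to $-1$ is a decrease by at least 1. So Cor. 4.2 holds for linear 1-fixable LexRSMs as well.

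### 4.3 An Unsatisfiable Formula Gives Divergence

Let $\varphi$ be unsatisfiable. We first ignore the guards $c\ge0$.

**Lemma 4.5 (progress).** *Suppose the program is at head with $v>0$ and $r=u/v\in[-\frac12,N-1)$. Then it almost surely completes a round. It returns with $v>0$ and $u/v\ge r+\delta/8$.*

*Proof.* During gamble $i$ we have $v,w>0$ and $u/v=p/w=r$. Also $w/v=\kappa_i^{-S}$, where $S$ is a simple symmetric random walk started at 1. The loop ends when $S$ reaches 0, which happens almost surely. At that moment $(p,w)=(u,v)$. So Phase 1 ends and preserves $r$.

From now on, $v$ denotes the value after Phase 1. Phase 2 computes $p=av$, where $a=\lfloor r+\frac12\rfloor\in[0,N-1]$. Its folds take the branches $g_i(a)$, so it finds a clause $C$ that $g(a)$ violates. Phase 3 takes the same branches, and none of them is omitted. By (2), it ends with $u=(r-\delta a^2)v\ge-v$.

The guard of Phase 4 therefore holds, and the new values are
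$$u'=v\big(r-\delta a^2+\tfrac12\delta\big),\qquad v'=v\big(1+\delta(r-\delta a^2-2a)\big).$$
Since $|r-\delta a^2-2a|\le N$, we have $0<v'<2v$. Also $|r-a|\le\frac12$, and $a^2r\ge0$ because $r<0$ implies $a=0$. Hence
$$u'-rv'=\delta v\big(\tfrac12-(r-a)^2+\delta a^2r\big)\ge\tfrac14\delta v,$$
and $u'/v'\ge r+\delta/8$. $\square$

*Proof of Thm. 4.1(2).* Call the part of a run between two executions of (1) a *sweep*. Without the clock guards, Lemma 4.5 shows that every sweep almost surely ends, after at most $R=8N/\delta$ rounds. A sweep thus contains at most $nR$ gambles.

The number $H$ of tosses in one gamble is the time a simple random walk takes to go from 1 to 0. By the reflection principle, $\mathbb P(H>k)=2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$ for integers $k\ge0$.

The number of transitions in a sweep is at most a constant plus a constant times the number of its tosses. A union bound over the gambles gives a constant $K$, depending only on $\varphi$, such that each sweep has more than $t$ transitions with probability at most $K/\sqrt t$, for every $t>0$.

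Now restore the clock guards, and start with $b=16K^2$. Sweep number $j\ge0$ begins with $c=4^j\cdot16K^2$. The two programs agree as long as no sweep exceeds its budget. The probability that some sweep does so is at most
$$\sum_{j\ge0}\frac{K}{2^j\cdot4K}=\frac12.$$
With the remaining probability the program never terminates. $\square$

The construction also applies to linear invariant generation in the style of [CSS03].

**Corollary 4.6 (one inductive inequality).** *For deterministic linear programs with four real variables and an error location, it is NP-hard to distinguish the following cases:*

1. *An inductive invariant with one strict linear inequality per location excludes the error.*
2. *Every run reaches the error.*

*Proof.* Delete Phase 1 and the variables $c,b$, and redirect the restart to the error location. If $\varphi$ is unsatisfiable, the proof of Lemma 4.5 shows that the error is reached.

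If $\varphi$ is satisfiable, take $0<1$ at $\ell_{\rm in}$ and $\ell_{\rm out}$, take $1<0$ at the error, and take $f<0$ elsewhere. The initial transition establishes $f<0$. The step from head to Phase 2 multiplies $f$ by $\Lambda>0$, and the other steps of a round do not increase $f$. The guard of the restart contradicts $f<0$. $\square$

## 5 Complexity of Lazy LexRSM Synthesis

We now ask whether a certificate of a given class exists, in any dimension. The class ∃ℝ consists of the problems that reduce in polynomial time to solvability of polynomial equations and inequalities over the reals. It contains NP. Proofs for this section are in Appendix B.

**Theorem 5.1 (complexity of LLexRSM).** *Deciding whether a pCFG has a linear LLexRSM with real coefficients is ∃ℝ-complete. Hardness holds with the invariant true and with fair branching as the only randomness.*

The source of hardness is (C3). At a coin toss it can force two linear forms to be proportional, which is a quadratic condition on their coefficients. MCLC avoids this condition, but a discrete choice remains.

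**Theorem 5.2 (complexity of MCLC).** *Deciding whether a pCFG has an MCLC certificate is NP-complete. Hardness holds with the invariant true and without branching transitions.*

So the algorithm scheme of [TZWL24] has no complete polynomial-time instance unless P = NP. For SMC itself no assumption is needed.

**Theorem 5.3 (incompleteness of SMC).** *There is a pCFG with three variables and the invariant true that has an MCLC certificate, but on which SMC fails.*

## 6 Sound Provers That Subsume MCLC

Theorem 5.2 concerns recognizing the MCLC class. Here we accept more than the class, and gain efficiency by doing so. Proofs are in Appendix C.

**Definition 6.1 (bounded noise, witness).** A linear map $f$ has *bounded noise* on a branching transition $\tau$ if, for some constant $K$, its values at any two $\tau$-successors of the same $s\in G(\tau)$ differ by at most $K$. On all other transitions, every linear map is said to have bounded noise.

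Let $\tau\in T\subseteq U\subseteq\Delta^\circ$. A *$(U,T)$-witness* for $\tau$ is a linear map that

- ranks $\tau$,
- is non-increasing in expectation and has bounded noise on every transition in $T$, and
- is monotone on every transition in $U\setminus T$.

A witness may become negative and later return to non-negative values. Different transitions of $T$ may have different witnesses.

**The algorithm.** Start with $U=\Delta^\circ$. Repeat the following, and accept when $U$ is empty.

1. Look for $\tau\in U$ and a linear map $f$ that ranks $\tau$ and is non-increasing in expectation on $U$. Require also that $f$ is non-negative on $G(\tau')$ for all $\tau'\in U$, or that $f$ is monotone on $U\setminus\{\tau\}$. If such a pair exists, remove $\tau$ from $U$.
2. If there is no such pair, set $T:=U$. While some $\tau\in T$ has no $(U,T)$-witness, delete it from $T$. If $T$ becomes empty, reject. Otherwise set $U:=U\setminus T$.

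**Theorem 6.2 (a polynomial-time prover).** *The algorithm is sound and runs in polynomial time. It accepts every pCFG with an MCLC certificate in which each component $\eta_k$ has one of these properties:*

- *it satisfies (M1);*
- *exactly one transition has level $k$;*
- *it has bounded noise on all transitions of level at least $k$.*

*In particular, it accepts every pCFG that SMC accepts, and every pCFG without branching transitions that has an MCLC certificate.*

With unbounded noise we obtain a weaker bound. It still separates MCLC from full laziness, by Cor. 4.2, unless NP = coNP.

**Theorem 6.3 (a coNP prover).** *There is a sound prover in coNP that accepts every pCFG with an MCLC certificate.*

## 7 Related Work

The closest work is [TZWL24]. It introduces the certificates studied here and proves their soundness, and our Lemma C.1 is a version of its coin-tossing argument. The work [TQZ26] extends soundness of lazy certificates to polynomial templates and ω-regular properties. We know of no earlier lower bound for lazy certificates.

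The work [HFCG19] relaxes non-negativity for one-dimensional certificates with bounded differences. Step 2 of our algorithm also uses bounded differences, but only for the noise, and it handles several functions at once. The growing budget in §4 follows the counterexamples to naive proof rules in [FH15, HFCG19].

For non-probabilistic programs, [B14] proves hardness of finding ranking functions together with unrestricted polyhedral invariants over the integers. The work [Mon26] proves that existence of polyhedral invariants is undecidable. The work [FISS20] gives lower bounds for distinguishing Boolean systems with short invariants from unsafe ones. Cor. 4.6 has this last form, but needs only four real variables and one inequality per location. In proof complexity, the analogue of our key problem is called weak automatizability [AB04].

Two ingredients of §4 come from optimization. Hardness caused by a single non-convex square or product goes back to [PV91, Mat96]. Describing a conic by repeated folding appears in [BN01, Y17]. What we add is the sweep that uses these descriptions dynamically, and the gambles that turn its barrier into a supermartingale. The small infeasible subsystems in the proof of Thm. 6.3 are used as in [BG14].

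## 8 Conclusion

Unless P = NP, no sound polynomial-time prover has the full strength of linear LLexRSMs. The MCLC subclass is NP-complete to recognize, yet it is subsumed in polynomial time on programs without probabilistic branching. We have not implemented the new prover.

We leave two questions open. One is whether the prover of Thm. 6.3 can be replaced by a polynomial-time one. The other is whether Thm. 4.1 has an analogue for programs whose only randomness is sampling.

## A Proof of Lemma 3.2

Gaussian elimination factors a matrix into triangular and permutation matrices. A triangular map can be applied in place, one row at a time, and a swap takes three assignments. So each deterministic transition becomes a chain of single assignments. The first piece keeps the guard, and the others have guard true.

(1) Let the certificate have dimension $m$. At a new location, define $\eta_1,\dots,\eta_m$ by composing their values at the end of the chain with the remaining assignments. Let $\eta_{m+1}$ count the remaining pieces, and let it be 0 at old locations. The first piece keeps its level, and the others get level $m+1$. The first piece changes $\eta_1,\dots,\eta_m$ as the original transition did, and the others preserve them. The claims follow.

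(2) Restrict the certificate to the old locations. Give each original transition the least level $k$ of its pieces. Then $\eta_1,\dots,\eta_k$ do not increase along the chain. On some piece, $\eta_k$ starts non-negative and drops by at least 1. So $\eta_k$ ranks the original transition, and (C1) and (C2) hold.

Random transitions are unchanged, and the levels enabled at their successors have not increased. Hence (C3) holds. Finally, a transition of level above $j$ has all its pieces above level $j$, so (M1) and (M2) are inherited. $\square$

## B Proofs for §5

**Upper bounds.** After deleting unused components, the dimension is at most $|\Delta|$. Guess the level map. Each condition of Def. 3.1 then says that polynomially many systems of linear inequalities in $(s,s')$ are infeasible. For (C3), such a system says that $s\in G(\tau)$, that $s'$ is a $\tau$-successor enabling a given transition of level at least $k$, and that $\eta_k(s)<0\le\eta_k(s')$.

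The coefficients of these systems are affine in the unknown coefficients of the $\eta_k$. By Motzkin's transposition theorem [Sch86], infeasibility is expressed by an existential formula of polynomial size. So the problem of Thm. 5.1 is in ∃ℝ.

For MCLC, also guess (M1) or (M2) for each component. Now (C3) is redundant. Every remaining condition says that a non-strict inequality with unknown coefficients holds on a fixed polyhedron. Discard empty polyhedra, close the others, and apply Farkas' lemma. The result is a linear program, so the problem of Thm. 5.2 is in NP.

**A common frame for the lower bounds.** Let $F\subset\mathbb Q^{d+1}$ be finite and non-empty. Let
$$A=\{a\in\mathbb R^{d+1}:\langle a,r\rangle\ge0\text{ for all }r\in F\}.$$
In both reductions, every nonzero $a\in A$ satisfies $a\ge0$ and $a_0>0$.

The variables are $x=(x_0,\dots,x_d)$, $c$ and $q$. At the location $h=\ell_{\rm in}$ there are:

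- an exit with guard true;
- a self-loop $\tau_0$ with guard $x\ge0$ and update $(x_0,c,q):=(x_0-1,0,0)$;
- for each $r\in F$, a self-loop $\lambda_r$ with guard $c\ge0$ and update $(x,c):=(x-r,c-1)$;
- some *gadgets*.

A gadget has a random transition $\sigma$ from $h$ to fresh locations, whose guard is non-empty and includes $c\ge0$. From each fresh location, a deterministic *return* with guard true leads back to $h$ and decrements $c$.

**Lemma B.1.** *Given a linear LLexRSM, let $k$ be the least level of a transition other than the exit, and let $f=\eta_k$. Then $f=\langle a,x\rangle+b$ at $h$, for some constant $b$ and some $a\in A$ with $a_0>0$. Each return decreases $f$ by a non-negative constant. Moreover, $f$ violates (M1).*

*Proof.* The map $f$ is non-increasing in expectation on all transitions of $\Delta^\circ$ except possibly the exit. The guard of $\tau_0$ leaves $c$ and $q$ free and its update resets them, so their coefficients at $h$ vanish. The loops $\lambda_r$ then give $a\in A$. The decrease along a return is an affine function that is non-negative everywhere, hence constant.

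Suppose $a=0$. The inequality for each $\sigma$ forces these constants to be zero. Then $f$ is constant outside $\ell_{\rm out}$ and ranks no transition except possibly the exit. This contradicts the choice of $k$, so $a_0>0$.

Thus $f$ is unbounded below on the guard of $\lambda_r$. So $\lambda_r$ has level above $k$, and (M1) fails. $\square$

Conversely, given $a\in A$ with $a_0=1$, define the following *standard tuple*.

- Let $\eta_1$ be 0 at $\ell_{\rm out}$ and 1 elsewhere.
- At $h$, let $(\eta_2,\eta_3,\eta_4)=(\langle a,x\rangle,c,0)$.
- At the source of a return, obtain $\eta_2$ and $\eta_3$ by composing with its update, and let $\eta_4=1$.

Give levels 1, 2, 3 and 4 to the exit, $\tau_0$, the $\lambda_r$ and the returns, respectively. These transitions are deterministic and satisfy (C1) and (C2). Also $\eta_3$ ranks every $\sigma$. It remains to choose the level of each $\sigma$ and to check $\eta_2$ on it.

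**Hardness in Thm. 5.1.** The problem ETR-INV asks for $y_1,\dots,y_d\in[\frac12,2]$ that satisfy given equations of the forms $y_i=1$, $y_i+y_j=y_l$ and $y_iy_j=1$. It is ∃ℝ-complete [AAM22]. We may assume $i\ne j$ in products, since $y_i^2=1$ is equivalent to $y_i=1$ here.

Let $A$ be given by $a_0/2\le a_i\le2a_0$, together with $a_i=a_0$ or $a_i+a_j=a_l$ for each linear equation. For each equation $y_iy_j=1$, add a gadget whose transition $\sigma$ is a fair coin toss. Its guard requires $c\ge0$, $x_0=x_i+x_j$, and $x_l=0$ for $l\notin\{0,i,j\}$. With $e_l$ the unit vectors, its two returns perform
$$x:=2(x_je_0+x_ie_i)\qquad\text{and}\qquad x:=2(x_ie_0+x_je_j).$$
After them, $\langle a,x\rangle$ equals, respectively,
$$B_1=2(a_0x_j+a_ix_i)\qquad\text{and}\qquad B_2=2(a_0x_i+a_jx_j).$$
On the guard, $\langle a,x\rangle=(B_1+B_2)/2$.

If $y$ is a solution, take the standard tuple for $a=(1,y)$ and give each $\sigma$ level 3. The toss preserves $\eta_2$ in expectation. Since $B_2=y_jB_1$, it also preserves the sign of $\eta_2$. So we have an LLexRSM.

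Conversely, apply Lemma B.1 to an LLexRSM. The map $f$ is unbounded below on the guard of $\sigma$, so $\sigma$ has level above $k$. The returns have level at least $k$, so (C3) applies to both successors.

Suppose $B_1$ and $B_2$ are linearly independent forms in $(x_i,x_j)$. Fix $B_1$ so that $f=0$ at the first successor, and make $B_2$ so negative that $f<0$ before the toss. This contradicts (C3). Hence $a_ia_j=a_0^2$, and $y_i=a_i/a_0$ is a solution. $\square$

**Hardness in Thm. 5.2.** Given a 3-CNF formula, index $x_1,\dots,x_d$ by all literals over its variables. Write $\bar\imath$ for the negation of the literal $i$. Let $A$ be given by
$$a_i\ge0,\qquad a_i+a_{\bar\imath}=a_0,\qquad \sum_{i\in C}a_i\ge a_0\ \text{ for each clause }C.$$
For each positive literal $i$, add a gadget. Its transition $\sigma$ requires $c\ge0$ and $x_l\ge0$ for all $l\ne\bar\imath$, and it samples $q$ uniformly from $[-3,1]$. Its return performs $x_i:=x_i+q$.

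Given a satisfying assignment, let $a_0=1$ and let $a_i$ be the truth value of the literal $i$. Take the standard tuple. If $a_i=1$, then $a_{\bar\imath}=0$ and $\eta_2$ ranks $\sigma$, so we give $\sigma$ level 2. If $a_i=0$, then $\sigma$ leaves $\eta_2$ unchanged, and we give it level 3. All components satisfy (M2).

Conversely, apply Lemma B.1 to an MCLC certificate. Then $f$ satisfies (M2). If $\sigma$ has level $k$, then $f\ge0$ on its guard, which forces $a_{\bar\imath}=0$. Otherwise $f$ is monotone on $\sigma$, and the outcome $q=1$ forces $a_i=0$. So $a/a_0$ is a 0/1 vector that encodes a satisfying assignment. $\square$

**Proof of Thm. 5.3.** Take variables $x,c,q$, let $h=\ell_{\rm in}$, and use the following transitions.

| Transition | From, to | Guard | Update |
|---|---|---|---|
| exit | $h,\ \ell_{\rm out}$ | true | none |
| $\sigma_1$ | $h,\ \ell_1$ | $x\ge0$ | $q:=\mathit{Unif}[-3,1]$ |
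| $\sigma_2$ | $h,\ \ell_1$ | $x\ge0$ | $q:=\mathit{Unif}[-4,2]$ |
| $\rho_1$ | $\ell_1,\ \ell_2$ | true | $x:=x+q$ |
| $\rho_2$ | $\ell_2,\ h$ | true | $c:=0$ |
| $\lambda$ | $h,\ h$ | $c\ge0$ | $c:=c-1$ |

Rank the exit by $\eta_1$ as above. Rank $\sigma_1,\sigma_2$ by $\eta_2$, equal to $x+q$ at $\ell_1$ and to $x$ elsewhere. Rank $\rho_1,\rho_2$ by $\eta_3$, equal to $2,1,0$ at $\ell_1,\ell_2,h$. Rank $\lambda$ by $\eta_4=c$. All components satisfy (M2).

Now take any MCLC certificate. Let $k$ be the least level of a transition other than the exit, and write $\eta_k=\alpha x+\gamma c+\gamma'q+b$ at $h$. The decreases along $\rho_1$ and $\rho_2$ are non-negative constants; let $e$ be their sum. The inequality for $\sigma_1$ holds for all $c$ and $q$, which gives $\gamma=\gamma'=0$ and $e\le\alpha$.

If $\alpha=0$, then $\eta_k$ is constant outside $\ell_{\rm out}$, which is impossible. So $\alpha>0$, and $\eta_k$ is unbounded below on the guard of $\lambda$. Hence (M1) fails and (M2) holds. The outcome $q=1$ increases $\eta_k$ under both $\sigma_1$ and $\sigma_2$, so both have level $k$. SMC returns no certificate with such a component. $\square$

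## C Proofs for §6

Fix a scheduler and an initial state. Let $s_t$ and $\tau_t$ be the state and the transition at time $t$. Let $\mathcal F_t$ contain the history up to $s_t$ and the scheduler's choices at time $t$.

For a linear map $f$, let $m_t$ be the conditional mean of $f(s_{t+1})$ given $\mathcal F_t$. It is well defined because the conditional law has bounded support, and $m_t\le\overline{\mathbb X}_{\tau_t}f(s_t)$. Call $\xi_t=f(s_{t+1})-m_t$ the *noise*. It is uniformly bounded over the transitions on which $f$ has bounded noise.

**Lemma C.1 (after [TZWL24]).** *Let $\tau\in U\subseteq\Delta^\circ$. Let $f$ be a linear map that is non-increasing in expectation on $U$ and satisfies $\overline{\mathbb X}_\tau f\le f-1$ on $G(\tau)$. Then the following event has probability zero: $\tau$ occurs infinitely often, and for all large $t$ we have $\tau_t\in U$ and $f(s_t)\ge0$.*

*Proof.* Call a step *risky* if it is branching and $f<0$ at one of its possible successors. Branching probabilities are bounded below. By Lévy's conditional Borel–Cantelli lemma, almost every run in the event therefore has only finitely many risky steps.

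Let $K$ bound $|\xi_t|$ on non-branching steps, and put $Y_t=\max\{f(s_t),-2K-1\}$. Fix $t_0$. Let $S$ be the first time $t\ge t_0$ at which $\tau_t\notin U$, or $f(s_t)<0$, or the step is risky. For $t_0\le t<S$ we claim that
$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t-\mathbf 1[\tau_t=\tau].$$
If the step is branching or $m_t\ge-K-1$, then $Y_{t+1}=f(s_{t+1})$, and the claim is the hypothesis on $f$. Otherwise $Y_{t+1}\le-1\le Y_t-1$.

So, given $\mathcal F_{t_0}$, the expected number of occurrences of $\tau$ in $[t_0,S)$ is at most $Y_{t_0}+2K+1$. This number is thus almost surely finite. But almost every run in the event has $S=\infty$ for some $t_0$. $\square$

**Proof of Thm. 6.2.**

*Running time.* By Farkas' lemma, each test is a linear program, in which the noise bound is one more unknown. There are $O(|\Delta|^3)$ tests.

*Soundness.* We show that the following stays true: almost every non-terminating run eventually uses only transitions from $U$. For $U=\emptyset$ this is AST.

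In Step 1, consider a run that eventually stays in $U$ and uses $\tau$ infinitely often. Then $f(s_t)\ge0$ for all large $t$. In the monotone case, this is because $f$ cannot increase before the next occurrence of $\tau$, where it is non-negative. By Lemma C.1, such runs have probability zero.

In Step 2, let $f_\tau$ be a $(U,T)$-witness for each $\tau$ in the final set $T$. Let $t_1<t_2<\cdots$ be the times at which a transition of $T$ is used. Let $Z^\tau_j$ be the sum of the noises of $f_\tau$ at $t_1,\dots,t_j$, where a term is zero if that time does not exist. This is a martingale with bounded increments, so $Z^\tau_j=o(j)$ almost surely.

Take a run on which this holds for all $\tau\in T$, and which eventually stays in $U$. Suppose it uses $T$ infinitely often. Let $n_\tau(j)$ count the occurrences of $\tau$ at $t_1,\dots,t_j$. Since $f_\tau$ is monotone on $U\setminus T$,
$$f_\tau(s_{t_j})\le O(1)+Z^\tau_{j-1}-n_\tau(j-1),$$
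with a constant that depends on the run. The left side is non-negative whenever $\tau_{t_j}=\tau$, and $n_\tau$ increases only at such $j$. Hence
$$n_\tau(j)\le O(1)+\max_{i\le j}|Z^\tau_i|=o(j).$$
This contradicts $\sum_{\tau\in T}n_\tau(j)=j$.

*Acceptance.* Take a certificate as in the theorem and any non-empty $U$. Let $k$ be the least level in $U$, and let $T_0$ be the set of members of $U$ with level $k$. If $\eta_k$ satisfies (M1), Step 1 succeeds with $f=\eta_k$. The same holds if $\eta_k$ satisfies (M2) and $|T_0|=1$.

In the remaining case, $\eta_k$ satisfies (M2) and has bounded noise on $U$. It is then a $(U,T)$-witness for every $\tau\in T_0$, whenever $T_0\subseteq T\subseteq U$. So Step 2 never deletes a member of $T_0$, and the algorithm does not reject. $\square$

**Proof of Thm. 6.3.** Let $\tau\in U\subseteq\Delta^\circ$. Let $\pi=(\pi_1,\dots,\pi_l)$ range over the sequences of distinct members of $U$ that end in $\tau$. Define $P(U,\pi)$ as the set of linear maps $f$ such that

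- $f$ satisfies the hypotheses of Lemma C.1 for $U$ and $\tau$, and
- $f=f_1+\dots+f_l$, where each $f_j$ is a linear map that is non-negative on $G(\pi_j)$ and monotone on $\pi_1,\dots,\pi_{j-1}$.

This set is convex and is described by a linear program of polynomial size. The prover accepts if every non-empty $U$ contains some $\tau$ with $\bigcap_\pi P(U,\pi)\ne\emptyset$.

*Acceptance.* Given an MCLC certificate and $U$, choose $\tau\in U$ of least level $k$. We show that $\eta_k\in P(U,\pi)$ for every $\pi$. Under (M1), take $f_1=\eta_k$. Under (M2), take $f_j=\eta_k$ for the first $j$ such that $\pi_j$ has level $k$. In both cases the other summands are zero.

*Soundness.* Fix $U$, together with $\tau$ and some $f\in\bigcap_\pi P(U,\pi)$. Consider a run whose infinitely recurring transitions are exactly those of $U$. For large $t$, list the transitions in order of their first occurrence at or after time $t$, stopping at $\tau$. Call the list $\pi$, and decompose $f$ accordingly.

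Between time $t$ and the first occurrence of $\pi_j$, only $\pi_1,\dots,\pi_{j-1}$ are used. So $f_j(s_t)\ge0$ for each $j$, and $f(s_t)\ge0$. By Lemma C.1, such runs have probability zero. There are finitely many sets $U$, so the pCFG is AST.

*Membership in coNP.* Linear maps form a space of dimension $D=|L|(|V|+1)$. By Helly's theorem, if finitely many convex subsets of this space have empty intersection, then so do at most $D+1$ of them. Rejection is therefore certified by a set $U$ and, for each $\tau\in U$, at most $D+1$ sequences. Linear programming checks this certificate in polynomial time. $\square$
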